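# Sharp Lower Bounds for the Moments of the Modulus of Continuity of Empirical Processes of U-Statistic Structure

Claude

*Autonomous unpublished manuscript*

An empirical process of U-statistic structure is formed from the $N=\binom nk$ values of a symmetric kernel on an i.i.d. sample. For fixed $k$ and every kernel whose distribution has uniform marginals, the moments of its modulus of continuity at scale $1/m$ are shown to be at least of the order found for $N$ independent uniform variables. If $m\to\infty$ and $N/(m\log m)\to\infty$, the bound holds with the best possible constant.

*Keywords and phrases:* U-statistics, exchangeable arrays, empirical processes, modulus of continuity, lower bound.

## 1. Introduction and Main Results

Einmahl and Ruymgaart [5] considered the empirical process of $n\ge m^{1+2\delta}$ i.i.d. vectors with uniform marginals. They showed that the $\nu$th moment of its modulus of continuity at scale $1/m$ has order $(m^{-1}\log m)^{\nu/2}$, whatever the joint distribution. Their motivation came from the work of Silverman [17] on processes of U-statistic structure. Their lower bound, however, uses independent or multinomial cell counts and does not apply to those processes. Since a degenerate kernel can reduce the fluctuations by a power of $n$, one may ask how small the modulus can be made.

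The variance formula of Hoeffding [7] gives a lower bound for the second moment, but misses the logarithm. The logarithm cannot be recovered from $L_2$-distances by the general Sudakov-type minoration, which for second-order Gaussian chaos yields only the fourth root of the entropy; see Talagrand [18]. The Gaussian approximations of Koike [10] and Imai and Koike [9] require certain cumulants or contractions to be small, which an arbitrary kernel need not satisfy. For dyadic data with smooth conditional densities, Cattaneo, Feng, and Underwood [2] obtain the corresponding minimax rates in density estimation. A minimax bound concerns the worst member of a class, whereas our question concerns every member.

We show that no kernel, and indeed no exchangeable array, does essentially better than independent observations. No smoothness or degeneracy condition is imposed. The results are stated below and proved in Section 2, and Section 3 discusses their scope.

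Fix $k\ge2$, and let $\mathscr F$ be the class of d.f.'s on $[0,1]^d$ with uniform marginals. By an *array* we mean a family $(Y_e)$ of random vectors, indexed by the $k$-element subsets $e$ of $\mathbb N$, whose law is invariant under finite permutations of $\mathbb N$ and whose common d.f. $F$ lies in $\mathscr F$. The main examples are the *kernel arrays*

$$Y_{\{a_1,\dots,a_k\}}=h(X_{a_1},\dots,X_{a_k}),$$

with $h$ symmetric and measurable and $X_1,X_2,\dots$ i.i.d. Writing $[n]=\{1,\dots,n\}$, put

$$N=\binom nk,\qquad \hat F_n(t)=\frac1N\sum_{e\subset[n]}1\{Y_e\le t\},\qquad U_n=N^{1/2}(\hat F_n-F).\tag{1.1}$$

When the $Y_e$ are independent we write $U_n^*$ for $U_n$. This is the ordinary empirical process of $N$ observations from $F$.

Let $\mathscr P_m$ be the partition of $(0,1]^d$ into half-open cubes of side $1/m$. As in [5], put

$$M(\Lambda;m)=\max_{R\in\mathscr P_m}\ \sup_{s,t\in R}|\Lambda(s)-\Lambda(t)|.\tag{1.2}$$

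The theorem of [5] states that for $\delta\in(0,\frac12)$, $\nu\in\mathbb N$, $m\ge2$ and $N\ge m^{1+2\delta}$,

$$c\Big(\frac{\log m}m\Big)^{\nu/2}\le EM^\nu(U_n^*;m)\le C\Big(\frac{\log m}m\Big)^{\nu/2},\tag{1.3}$$

where the positive constants depend only on $d,\nu,\delta$. To cover all sample sizes we introduce

$$b(N,m)=\begin{cases}(m^{-1}\log m)^{1/2},&N\ge m\log m,\\[4pt] \dfrac{N^{-1/2}\log m}{1+\log(N^{-1}m\log m)},&N<m\log m.\end{cases}\tag{1.4}$$

**Theorem 1.1.** *There is a number $C_1=C_1(k)>0$ such that for every array, in any dimension, and all $n\ge k$, $m\ge2$, $\nu\in\mathbb N$,*

$$EM^\nu(U_n;m)\ge\{C_1b(N,m)\}^\nu.\tag{1.5}$$

*If $k$ and $\nu$ are fixed, $m\to\infty$ and $N/(m\log m)\to\infty$, then uniformly over all arrays*

$$EM^\nu(U_n;m)\ge(1-o(1))\Big(\frac{2\log m}m\Big)^{\nu/2}.\tag{1.6}$$

In the range of (1.3), independence is asymptotically extremal for each multivariate distribution separately.

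**Theorem 1.2.** *Fix $k,d,\nu$ and $\delta\in(0,\frac12)$. If $m\to\infty$ and $N\ge m^{1+2\delta}$, then uniformly over $F\in\mathscr F$ and all arrays with d.f. $F$,*

$$EM^\nu(U_n;m)\ge(1-o(1))\,EM^\nu(U_n^*;m).\tag{1.7}$$

Apart from the value of $C_1$, these bounds cannot be improved, even for kernel arrays. Part (i) of the next theorem is a routine consequence of an inequality of Mason, Shorack, and Wellner [12].

**Theorem 1.3.** (i) *For $d=1$ we have $EM^\nu(U_n^*;m)\le C_2(\nu)\,b(N,m)^\nu$ for all $n\ge k$ and $m\ge2$. Under the conditions of (1.6), $U_n^*$ gives asymptotic equality there.*

(ii) *For any $n,m,\nu$ and $F\in\mathscr F$, the infimum of $EM^\nu(U_n;m)$ over kernel arrays with d.f. $F$ is at most $EM^\nu(U_n^*;m)$.*

(iii) *For uniform $X_a$, the single kernel $h=x_1+\dots+x_k \pmod 1$ gives asymptotic equality in (1.6) whenever $m\to\infty$ and $N\ge m^{1+2\delta}$ for a fixed $\delta>0$.*

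## 2. Proofs of the Theorems

Elements of $\mathbb N$ will be called vertices, and its $k$-element subsets edges. We put

$$L=\log m,\qquad\lambda=N/m,\qquad\rho=\lambda/L,\qquad\phi=(\lambda L)^{1/2},$$

and, for finite $W\subset\mathbb N$,

$$S_W(t)=\sum_{e\subset W}(1\{Y_e\le t\}-F(t)).$$

The positive numbers $c,C$ may depend on $k,d,\nu,\delta$ and on auxiliary parameters that are being held fixed. They never depend on $m,n,F$ or the array, and the $o$-terms are uniform in the same sense. In Theorem 1.1 we may take $\nu=1$ by Jensen's inequality, and $d=1$ by passing to the first coordinate.

The method is to freeze the array and choose the sample at random. If the modulus is small, the edges belonging to a cell must be spread evenly over the vertices. This forces the top-order parts of the cell counts to be nearly Gaussian, and prevents the lower-order parts from cancelling them. Until (1.6) and (1.7) have been proved we assume that $m\to\infty$ and $\rho\to\infty$.

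*Reduction to Polynomials.* Fix $p\in(0,\frac12)$ and let $v=\lceil(n+n^{2/3})/p\rceil$. Let $W$ contain each vertex of $[v]$ with probability $p$, independently of the other vertices and of the array.

For $l\ge n$, the process $S_{[l]}/\binom lk$ is the average of $S_{W'}/N$ over the $n$-element sets $W'\subset[l]$. Moreover,

$$E\binom{|W|}k=p^k\binom vk\sim N,\qquad P(|W|<n)\le\exp(-cn^{1/3}).$$

Convexity and exchangeability therefore give

$$EM(S_W;m)\le(1+o(1))\,EM(S_{[n]};m)+o(1).\tag{2.1}$$

We now fix arbitrary values of the $Y_e$, so that expectations refer to $W$ alone, and put $D=EM(S_W;m)$. We shall bound $D$ from below, uniformly in these values. All the bounds sought are $O(\phi)$, so we may assume that

$$D\le C\phi.\tag{2.2}$$

Call $f_{s,t}=1_{[0,t]}-1_{[0,s]}$ an *increment* if $s$ and $t$ lie in the closure of one cube of $\mathscr P_m$. Write $Ff=\int f\,dF$ and

$$S(f)=\sum_{e\subset W}(f(Y_e)-Ff).$$

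Every increment satisfies $F|f|\le d/m$, and by right continuity $M(S_W;m)=\sup_f|S(f)|$. We also have

$$f_{s,t}=f_{s\wedge t,t}-f_{s\wedge t,s},\qquad f_{s,t}f_{s',t'}=f_{s\wedge t',t\wedge t'}-f_{s\wedge s',t\wedge s'}.\tag{2.3}$$

Thus an increment is a difference of two increments with values in $\{0,1\}$, and a product of two increments is a difference of two increments.

Let $\sigma^2=p(1-p)$, $\varepsilon_a=(1\{a\in W\}-p)/\sigma$ and $\varepsilon_J=\prod_{a\in J}\varepsilon_a$. The $\varepsilon_J$, $J\subset[v]$, form an orthonormal basis, so any function of $W$ is a multilinear polynomial $Q=\sum\hat Q(J)\varepsilon_J$. If $Q$ has degree at most $r$, hypercontractivity [16, Theorem 10.21] gives

$$\|Q\|_\ell\le(C\ell)^{r/2}\|Q\|_2,\qquad\ell\ge2.\tag{2.4}$$

For bounded $r$ this implies $\|Q\|_2\le C\|Q\|_1$. We shall often combine (2.4) with the fact that, for at most $m^C$ variables, $\|\max|Z_i|\|_2\le C\max\|Z_i\|_\ell$ when $\ell=L$.

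From here on, sums over edges are restricted to $e\subset[v]$. With $\deg_f(J)=\sum_{e\supset J}f(Y_e)$ and $\mu_j=\binom{v-j}{k-j}Ff$, we have

$$S(f)=\sum_{|J|\le k}p^{k-|J|}\sigma^{|J|}\,(\deg_f(J)-\mu_{|J|})\,\varepsilon_J.\tag{2.5}$$

By (2.2), $\|S(f)\|_2\le C\phi$. Hence every increment satisfies

$$\sum_{|J|=j}(\deg_f(J)-\mu_j)^2\le C\lambda L,\qquad0\le j\le k.\tag{2.6}$$

The case $j=0$, together with (2.3), shows that $\sum_e|f(Y_e)|\le C\lambda$.

*A Comparison Inequality.* Let $\partial_a$ denote differentiation of a multilinear polynomial with respect to $\varepsilon_a$, and put

$$Q^\circ=\sum_{J\ne\varnothing}|J|^{-1}\hat Q(J)\varepsilon_J,\qquad\Gamma(Q,T)=\sum_a\partial_aQ^\circ\,\partial_aT.$$

By orthonormality, $E\Gamma(Q,T)=\operatorname{Cov}(Q,T)$. This discrete integration by parts is the one used in [14]. Combining it with a smooth maximum follows the approach of [3, 4, 10, 15]. In the version needed here, the variables $S_i$ need not be close to Gaussian.

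*Let $S_i,T_i$ ($i\in\mathscr I$, $|\mathscr I|\le m^C$) be polynomials with $ET_i=0$, and let $(G_i)$ be centered Gaussian with covariance matrix $\Sigma$. Suppose that, both for $Q_i=S_i$ and for $Q_i=T_i$,*

$$E\max_{i,j}|\Gamma(Q_i,T_j)-\Sigma_{ij}|=o(\lambda),\tag{2.7}$$

$$\|\Theta\|_2=o(\lambda\rho^{1/2}),\quad\text{where }\ \Theta=\max_{i,j}\sum_a|\partial_aQ_i^\circ|(\partial_aT_j)^2,\tag{2.8}$$

*and that*

$$P\big(\max_{a,j}|\partial_aT_j|>\rho^{1/2}\big)\le C|\mathscr I|^{-4}.\tag{2.9}$$

*Then*

$$E\max_i|S_i|\ge E\max_i|G_i|-o(\phi).\tag{2.10}$$

To prove this, adjoin the negatives of all the variables, and take $G$ independent of $W$. Fix $K\ge1$ and put

$$\beta=K\rho^{-1/2},\qquad\Phi(x)=\beta^{-1}\log\sum_i\exp(\beta x_i).$$

The first partial derivatives $w_i$ of $\Phi$ form a probability vector, and the second ones satisfy $\sum_{i,j}|w_{ij}|\le2\beta$. Also

$$\max_ix_i\le\Phi(x)\le\sum_ix_iw_i(x)+\beta^{-1}\log|\mathscr I|.\tag{2.11}$$

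The last term is at most $C\phi/K$, with $C$ independent of $K$. The second derivative of $w_i$ in a direction $z$ has absolute value at most

$$2\beta^2w_i\Big(z_i^2+\sum_jw_jz_j^2\Big).\tag{2.12}$$

Take $x\in\mathbb R^{\mathscr I}$ and $\theta\in[0,1]$. The variable $\partial_a\{w_i(x+\theta T)\}$ is the difference quotient between the two possible values of $\varepsilon_a$, which are $1/\sigma$ apart. By Taylor's formula it equals $\theta\sum_jw_{ij}(x+\theta T)\partial_aT_j$ plus a remainder controlled by (2.12).

Multiply these remainders by $|\partial_aQ_i^\circ|$ and sum over $a$ and $i$. Off the event in (2.9), the weights change by a factor at most $\exp(2K/\sigma)$ along each segment, so the sum is at most $C\theta^2\beta^2\Theta$. On that event we bound the weights by 1 and obtain $C\theta^2\beta^2|\mathscr I|^2\Theta$. By (2.8), (2.9) and the Schwarz inequality, the expected sum is $\theta^2o(\phi)$. Applying (2.7) to the main term, we find, uniformly in $x$ and $\theta$,

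$$\sum_i\operatorname{Cov}(Q_i,w_i(x+\theta T))=\theta\sum_{i,j}\Sigma_{ij}Ew_{ij}(x+\theta T)+\theta\,o(\phi).\tag{2.13}$$

Let $\alpha_i=ES_i$. By (2.13) with $Q=T$ and Gaussian integration by parts, the derivative of

$$t\mapsto E\Phi(\alpha+t^{1/2}T+(1-t)^{1/2}G)$$

is $o(\phi)$ uniformly on $(0,1)$. The main term in (2.13) is the same for $Q=S$ and $Q=T$, so

$$\begin{aligned}E\max_iS_i&\ge E\sum_iS_iw_i(\alpha+T)=E\sum_i(\alpha_i+T_i)w_i(\alpha+T)+o(\phi)\\&\ge E\Phi(\alpha+G)-C\phi/K-o(\phi).\end{aligned}$$

By the symmetry of $G$, $E\Phi(\alpha+G)\ge E\max|\alpha_i+G_i|\ge E\max|G_i|$. Since $K$ is arbitrary, (2.10) follows.

*Proof of (1.6) for $\lambda\ge L^{13k}$.* In this part $d$ is arbitrary but fixed. For an increment $f$ and $1\le r<k$, let $A_r$ be the matrix with rows indexed by the $(k-r)$-subsets $J$ of $[v]$ and columns by the $r$-subsets $J'$. Its entry is $f(Y_{J\cup J'})$ if $J$ and $J'$ are disjoint, and 0 otherwise. We claim that its operator norm satisfies

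$$\|A_r\|\le C\tau,\qquad\tau=\lambda^{1/2}L^{-2k}.\tag{2.14}$$

By (2.3) we may suppose that $f$ has values in $\{0,1\}$. Let $R=L^{4k+1}$, and call $J$ heavy if $\deg_f(J)>2\mu_{|J|}+R$. For such $J$,

$$\deg_f(J)\le4(\deg_f(J)-\mu_{|J|})^2/R.$$

By (2.6), the heavy rows and columns together contain at most $C\lambda L/R$ ones. This bounds the squared Hilbert–Schmidt norm of that part of $A_r$.

The squared operator norm of the rest is at most its largest row sum times its largest column sum, and hence at most $(2\mu_r+R)(2\mu_{k-r}+R)$. Here $\mu_r\mu_{k-r}\le C\lambda/m$ and $\mu_r+\mu_{k-r}\le C\lambda/v$. Altogether,

$$\|A_r\|^2\le C\lambda\Big(\frac LR+\frac1m+\frac Rv+\frac{R^2}\lambda\Big).$$

Since $v\ge m^{1/k}$, this proves (2.14).

Put $T(f)=\sigma^k\sum_ef(Y_e)\varepsilon_e$. Then $\|T(f)\|_2^2\le C\lambda$, and the columns of $A_1$ show that $\|\partial_aT(f)\|_2\le C\tau$. Next we show that, for any $Q$ of degree at most $k$,

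$$\operatorname{Var}\Gamma(Q,T(f))\le C\tau^2\|Q\|_2^2.\tag{2.15}$$

We have $\varepsilon_a^2=1+\kappa\varepsilon_a$, with $\kappa=(1-2p)/\sigma$. Writing $q(J)$ for the coefficients of $Q^\circ$, it follows that

$$\Gamma(Q,T(f))=\sigma^k\sum|J_4|\,\kappa^{|J_3|}\,q(J_1\cup J_3\cup J_4)\,f(Y_{J_2\cup J_3\cup J_4})\,\varepsilon_{J_1\cup J_2\cup J_3}.$$

The sum runs over disjoint sets for which $J_4\ne\varnothing$ and $J_2\cup J_3\cup J_4$ is an edge. The terms with $|J_4|=k$ are constant.

For $|J_4|=r<k$, fix $J_1$ and $J_3$. Let $x(J_4)=q(J_1\cup J_3\cup J_4)$ if $J_4$ is disjoint from $J_1\cup J_3$, and $x(J_4)=0$ otherwise. Up to a bounded factor, the sum over $J_4$ is the entry of $A_rx$ at $J_2\cup J_3$. The sum over $J_2$ of the squares of these entries is at most $C\tau^2\sum x(J_4)^2$. Now sum over $J_1$ and $J_3$. Each coefficient of $Q^\circ$ and each monomial arises only boundedly often, and (2.15) follows.

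Let $(f_i)_{i\in\mathscr I}$ be any family of at most $m^C$ increments. We verify (2.7)–(2.9) for

$$S_i=S(f_i),\qquad T_i=T(f_i),\qquad\Sigma_{ij}=(1-p)^kN\{F(f_if_j)-Ff_i\,Ff_j\}.$$

By (2.3) and the case $j=0$ of (2.6),

$$\operatorname{Cov}(T_i,T_j)=\sigma^{2k}\sum_e(f_if_j)(Y_e)=\sigma^{2k}\binom vkF(f_if_j)+O(\phi)=\Sigma_{ij}+o(\lambda).$$

By (2.5), $\operatorname{Cov}(S_i,T_j)$ differs from this by $O(\lambda/m)$. The polynomials $\Gamma(Q_i,T_j)$ have degree at most $2k-2$. By (2.4) and (2.15), their expected maximal deviation from their means is at most $CL^{k-1}\tau\phi=o(\lambda)$. This gives (2.7).

The inequalities of Minkowski and Hölder and (2.4) give

$$\|\Theta\|_2\le CL^{3(k-1)/2}\max_{i,j}\sum_a\|\partial_aQ_i^\circ\|_2\|\partial_aT_j\|_2^2\le CL^{3(k-1)/2}\tau\phi\lambda^{1/2}.$$

The last expression equals $C\lambda^{3/2}L^{-1-k/2}$, so (2.8) holds. Finally, $\sum_a\|\partial_aT_j\|_2^2\le C\lambda$. Markov's inequality with exponent $L$ therefore bounds the probability in (2.9) by

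$$\sum_{a,j}\big(CL^{(k-1)/2}\rho^{-1/2}\|\partial_aT_j\|_2\big)^L\le C|\mathscr I|L^{4k}(CL^{-3k/2})^L,$$

which tends to zero faster than any power of $m$.

Let $(G_i^*)$ be centered Gaussian with covariances $N\{F(f_if_j)-Ff_i\,Ff_j\}$, and note that $E\max|G_i^*|\le C\phi$. By (2.10),

$$D\ge(1-p)^{k/2}E\max_i|G_i^*|-o(\phi).$$

Average over the array and use (2.1). Since $p$ may be taken arbitrarily small, we obtain

$$EM(S_{[n]};m)\ge E\max_i|G_i^*|-o(\phi).\tag{2.16}$$

For $d=1$, take the indicators of the $m$ cells. Then $G_i^*=\lambda^{1/2}(g_i-\bar g)$ with i.i.d. standard normal $g_i$, so $E\max|G_i^*|\sim2^{1/2}\phi$. This proves (1.6) in the present range.

*Proof of (1.6) for $\lambda<L^{13k}$.* Here no power of $L$ may be lost, and we need a stronger degree bound than (2.6). Let $d=1$, and again freeze the array and assume (2.2).

Let $H_i$ be the set of edges for which $Y_e$ lies in the $i$th cell, and let $d_i(a)$ be the number of edges of $H_i$ containing $a$. The $H_i$ are disjoint, and (2.6) gives $|H_i|=\binom vk/m+O(\phi)$. Put

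$$S_i=\#\{e\in H_i:e\subset W\}-p^k\binom vk\Big/m.$$

The standard deviation of $\binom{|W|}k/m$ is at most $C\lambda v^{-1/2}=o(1)$. Hence $E\max|S_i|\le D+o(1)$.

We first extract the linear parts, by a device of Kwapień [11]. Resample each $\varepsilon_a$ with probability $1-\theta$ and take the conditional expectation given the original variables. This multiplies the terms of degree $j$ by $\theta^j$, and does not increase $E\max|S_i|$. The coefficient of $\theta$ is a fixed linear combination of the values at $k+1$ points of $[0,1]$. Therefore $E\max_i|\sum_ad_i(a)\varepsilon_a|\le C\phi$. By symmetrization and Jensen's inequality,

$$E\max_i\Big|\sum_ad_i(a)\zeta_a\Big|\le C\phi\tag{2.17}$$

for independent random signs $\zeta_a$.

For a real vector $x$, let $\mathcal K(x,t)=\inf\{|x'|_1+t|x''|_2:x=x'+x''\}$. Montgomery-Smith [13] proved that, with absolute constants,

$$P\Big(\sum_a x_a\zeta_a\ge c\,\mathcal K(x,t)\Big)\ge c\exp(-Ct^2),\qquad t>0.\tag{2.18}$$

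Write $\mathcal K_i=\mathcal K(d_i,L^{1/2})$. Taking for $t$ a small multiple of $L^{1/2}$, we see that the $i$th sum in (2.17) is at least $c\mathcal K_i$ with probability at least $v^{-1/2}$.

Each $H_i$ shares a vertex with at most $k|H_i|\binom{v-1}{k-1}\le Cm\lambda^2/v$ of the $H_j$. Any $m/2$ or more indices therefore include at least $cv/\lambda^2\ge v^{1/2}$ whose $H_i$ are pairwise vertex-disjoint. The corresponding sums are independent, so with probability at least $\frac12$ one of them reaches its level $c\mathcal K_i$.

By (2.17), it follows that there is a set $\mathscr I$ of at least $m/2$ indices with $\mathcal K_i\le C\phi$. For these indices,

$$d_i=x'+x'',\qquad|x'|_1\le C\phi,\qquad|x''|_2^2\le C\lambda.$$

If $d_i(a)>u$, then $d_i(a)\le2|x'_a|+4(x''_a)^2/u$. Let $H_i(u)$ consist of the edges of $H_i$ all of whose vertices satisfy $d_i(a)\le u$. Then

$$|H_i\setminus H_i(u)|\le C\phi+C\lambda/u\le C\lambda/u,\qquad i\in\mathscr I,\quad1\le u\le\rho^{1/2}.\tag{2.19}$$

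We apply the comparison inequality on $\mathscr I$, with

$$R=\rho^{1/8},\qquad T_i=\sigma^k\sum_{e\in H_i(R)}\varepsilon_e,\qquad\Sigma_{ij}=(1-p)^k\lambda\,1\{i=j\}.$$

We have $|\partial_aT_j|\le CR$ and $\sum_a|\partial_aQ_i^\circ|\le C\lambda$. Hence $\Theta\le C\lambda R^2$, and (2.8) and (2.9) hold. By (2.19) and disjointness, $\operatorname{Cov}(Q_i,T_j)=\Sigma_{ij}+o(\lambda)$.

The variable $\Gamma(Q_i,T_j)$ is a sum of bounded terms, one for each intersecting pair $(e,e')\in H_i\times H_j(R)$. Each term depends only on the $\varepsilon_a$ with $a\in e\cup e'$. An edge $e$ occurs in at most $kR$ pairs. By (2.19), the pairs with $e\notin H_i(R^2)$ thus contribute at most $C\lambda/R$ in absolute value.

There are at most $C\lambda R$ other pairs, and each vertex occurs in at most $CR^3$ of them. The sum of the squared numbers of occurrences is therefore at most $C\lambda R^4$. The bounded differences inequality [1, Theorem 6.2] now gives

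$$E\max_{i,j}|\Gamma(Q_i,T_j)-E\Gamma(Q_i,T_j)|\le C\lambda/R+CR^2\phi=o(\lambda).$$

So (2.7) holds, and (2.10) yields $D\ge(1-p)^{k/2}2^{1/2}\phi-o(\phi)$. Using (2.1) as before completes the proof of (1.6).

*Proof of Theorem 1.2.* Let $S^*=N^{1/2}U_n^*$ and $q=\lceil L\rceil$. Let $(f_i)$ consist of all increments $f_{s,t}$ with $s,t\in(qm)^{-1}\mathbb Z^d$, and let $S_i^*=S^*(t)-S^*(s)$ be the corresponding differences. Then

$$M(S^*;m)\le\max_iS_i^*+2M(S^*;qm).$$

By (1.3), with $\delta/2$ in place of $\delta$, the last term has expectation $o(\phi)$.

In $E\Phi((S_i^*))$, replace the $N$ independent summands one at a time by Gaussian vectors with the same covariance. On the segment from $x$ to $x+z$, the third derivative of $\Phi$ in the direction $z$ is bounded by

$$8\beta^2\exp(2\beta|z|_\infty)\sum_iw_i(x)|z_i|^3.$$

Both kinds of summand satisfy $E\exp(2\beta|z|_\infty)|z_i|^3\le C/m$. Indeed, $\beta\to0$, there are at most $m^C$ coordinates, and these have variance at most $d/m$ and are either bounded by 2 or Gaussian. Since $x$ is independent of $z$ at each step, the total error is at most $C\beta^2\lambda=o(\phi)$. Using (2.11) with $K$ arbitrarily large, and then (2.16), we obtain

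$$EM(S^*;m)\le E\max_i|G_i^*|+o(\phi)\le EM(S_{[n]};m)+o(\phi).$$

In view of (1.3), this proves (1.7) for $\nu=1$.

The variance inequality for suprema of empirical processes [1, Theorem 11.10] gives

$$\operatorname{Var}M(S^*;m)\le4EM(S^*;m)+d\lambda=o(\phi^2).$$

By (1.3), $M(S^*;m)/\phi$ has bounded moments of every order and a mean bounded away from zero. Hence $EM^\nu(S^*;m)\sim\{EM(S^*;m)\}^\nu$, and Jensen's inequality completes the proof.

*Proof of (1.5).* Let $d=1$ and $\Delta=N^{1/2}b(N,m)$. Thus $\Delta=L\rho^{1/2}$ for $\rho\ge1$, and $\Delta=L/(1+\log(1/\rho))$ otherwise.

Replacing $m$ by $qm$, for a fixed integer $q$, does not increase $M$. It divides $\rho$ by at least $q$ and decreases $\Delta$ by at most a constant factor. In view of (1.6), it therefore suffices to treat $m\ge m_0$ and $\rho\le\rho_0$, where we are free to choose $m_0(k)$ and $\rho_0(k)$.

Let $r=\lfloor\gamma\Delta\rfloor$, with $\gamma=\gamma(k)\in(0,1)$ to be chosen. If $r=0$, we use that $S_{[n]}$ has a jump of size at least 1. Otherwise, for small $\rho_0$,

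$$L\ge r\ge\gamma\Delta/2\ge2\lambda.$$

Let $u$ be the least integer with $\binom uk\ge mr$. Then $u>n$ and $mr\le u^k\le Cmr$. Any $u$ vertices span $r$ edges whose values lie in one cell. By repeated removal we find in $[2u]$ at least $u/(kr)$ disjoint sets, each having at most $kr$ vertices and spanning $r$ such edges.

Select the vertices of $[2u]$ independently, with probability $p_0=n/(8u)$. Since $p_0^k\ge c\lambda/r\ge c\rho$, each of these sets is selected entirely with probability at least

$$p_0^{kr}\ge m^{-C\gamma},$$

where $C=C(k)$. The number of sets is at least $m^{1/k}/(kL)$. For small $\gamma$ and large $m_0$, one of them is therefore selected with probability at least $\frac34$.

By Markov's inequality, at most $n$ vertices are selected with probability at least $\frac34$. The selection is independent of the array. Exchangeability thus shows that, with probability at least $\frac12$, some cell contains $r$ of the values $Y_e$, $e\subset[n]$. Consequently

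$$EM(S_{[n]};m)\ge\tfrac12(r-\lambda)\ge\gamma\Delta/8,$$

and Theorem 1.1 is proved.

*Proof of Theorem 1.3(i).* Let $H(u)=\int_0^u\log(1+x)\,dx$. The oscillation inequality of [12] gives, for $1/m\le\theta\le\frac12$ and $y>0$,

$$P(N^{1/2}M(U_n^*;m)\ge y)\le20m\theta^{-3}\exp\{-(1-\theta)^4\lambda H(y/\lambda)\}.$$

The function $H$ is convex and $H(u)\ge\frac12u\log(1+u)$. Hence $\lambda H(t\Delta/\lambda)\ge ctL$ for $t\ge1$, and integration with $\theta=\frac12$ proves the first assertion.

If $\rho\to\infty$, then $\lambda H(t\phi/\lambda)\sim t^2L/2$ for fixed $t$. Taking $\theta$ small shows that $P(N^{1/2}M(U_n^*;m)\ge t\phi)\to0$ for $t>2^{1/2}$. The first assertion supplies uniform integrability, and the second follows.

*Proof of Theorem 1.3(ii).* Let $X_a=(\xi_a,\xi_a')$ be uniform on $[0,1]^2$, and put

$$Z_e=K\prod_{a\in e}\xi_a+\sum_{a\in e}\xi_a'\pmod1.$$

Each $Z_e$ is uniform. For integers $c_e$, $e\subset[n]$, not all zero, the polynomial $\sum_ec_e\prod_{a\in e}\xi_a$ is nonconstant and so has a density. By the Riemann–Lebesgue lemma, $(Z_e)_{e\subset[n]}$ converges in law to $N$ independent uniform variables as $K\to\infty$.

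Take $Y_e=g(Z_e)$, where the Borel map $g$ carries the uniform law to $F$. The law of each $Z_e$ is fixed, so Lusin's theorem shows that $(Y_e)_{e\subset[n]}$ converges in law to $N$ independent vectors with d.f. $F$.

As a function of these $N$ points, $M(U_n;m)$ is bounded. It is continuous wherever, in each coordinate, the points are distinct and avoid the grid. This holds almost surely under the limit law, so the moments converge.

*Proof of Theorem 1.3(iii).* We work on the circle $\mathbb R/\mathbb Z$. For an arc $I$ and any $r\ge1$, put

$$X_J=\sum_{a\in J}X_a,\qquad S_{r,n}(I)=\sum_{J\subset[n],\,|J|=r}(1\{X_J\in I\}-|I|).$$

Expand $ES_{r,n}(I)^\ell$ for a fixed even $\ell\ge4$. A term vanishes if some vertex occurs in only one of its $\ell$ sets. Otherwise the sets cover $u\le r\ell/2$ vertices. We can list at least $u/r$ of them so that each contains a vertex absent from its predecessors. Their sums are independent, so the term has absolute value at most $C|I|^{u/r}$. There are $O(n^u)$ such terms, whence

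$$\|S_{r,n}(I)\|_\ell\le C(1+n^r|I|)^{1/2}.$$

Let $\omega_{r,n}(s)=\sup_{|I|\le s}|S_{r,n}(I)|$. Split an arc into at most two dyadic arcs of each length between $\frac12\min(s,n^{-r})$ and $s$, and at most two end pieces. An end piece lies in a dyadic arc $I'$ of the smallest length, and contributes at most $|S_{r,n}(I')|+2$. Summing over the lengths gives

$$\|\omega_{r,n}(s)\|_\ell\le Cs^{-1/\ell}(1+n^rs)^{1/2}.\tag{2.20}$$

Fix $\eta\in(0,\frac12)$, put $q=\lceil m^\eta\rceil$, and take $\ell$ large. By (2.20), $\|\omega_{k,n}(1/(qm))\|_\nu=o(\phi)$. It thus suffices to consider the at most $mq^2$ arcs that lie in a cell and have endpoints in $(qm)^{-1}\mathbb Z$.

The sequence $S_{k,j}(I)$, $j\le n$, is a martingale with differences $S_{k-1,j-1}(I-X_j)$. These are bounded by the predictable variables $\omega_{k-1,j-1}(1/m)$. Let $\gamma=\min(\delta,1/(2k))$. By Doob's inequality and (2.20), the maximum of these variables has $L_\ell$-norm at most $Cm^{1/\ell-\gamma}\lambda^{1/2}$. It therefore exceeds $B=m^{-\gamma/2}\lambda^{1/2}$ with probability $O(1/m)$.

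The sum of the conditional variances is

$$V=\sum_{j\le n}\ \sum_{J,J'}g(X_J-X_{J'}),\qquad g(y)=|I\cap(I+y)|-|I|^2,$$

where $J,J'$ range over the $(k-1)$-subsets of $[j-1]$. It depends on $I$ only through $|I|$. We have $\int g=0$, $\int g^2\le m^{-3}$ and $EV\le\lambda$.

Group the terms with $J\ne J'$ according to the vector $\pm(1_J-1_{J'})$. Different groups are pairwise independent. For $|J\setminus J'|=t$ there are $O(n^{2t})$ groups, each with $O(n^{k-t})$ terms. Hence

$$\operatorname{Var}V\le Cn^{2k}m^{-3}\le C\lambda^2/m.$$

So there is an event $\Omega_0$, of probability $1-O(m^{-1/2})$, on which the bound $B$ holds and $V\le(1+\eta)\lambda$ for all $q$ lengths. Stop the martingale when its predictable bound exceeds $B$. Freedman's inequality [6] then gives

$$P(|S_{k,n}(I)|\ge y,\ \Omega_0)\le2\exp\Big(-\frac{y^2}{2(1+\eta)\lambda+2By}\Big).$$

As $B\phi=o(\lambda)$, the maximum over our arcs, restricted to $\Omega_0$, has $L_\nu$-norm at most

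$$(1+o(1))\{2(1+\eta)(1+2\eta)\}^{1/2}\phi.$$

By (2.20) and Hölder's inequality, the complement of $\Omega_0$ contributes at most $Cm^{1/\ell-1/(4\nu)}\lambda^{1/2}=o(\phi)$. Letting $\eta\downarrow0$ completes the proof.

## 3. Some Comments

For a kernel array, Hoeffding [8] represents $\hat F_n$ as an average of empirical d.f.'s of $\lfloor n/k\rfloor$ independent vectors. By convexity, $EM^\nu(\hat F_n-F;m)$ is at most its value for such a sample. Theorem 1.2 supplies the other side: in the range of (1.3), this moment is asymptotically at least its value for $\binom nk$ independent vectors.

Hoeffding's upper bound holds for every norm, but the lower bound does not. The following example is essentially the one behind the fourth root in [18]. Let the $X_a$ be uniform on $\{-1,1\}^q$ and let $h(x,y)=xy^{\mathsf T}+yx^{\mathsf T}$. Then

$$\sum_{a<b\le n}h(X_a,X_b)=\Big(\sum_aX_a\Big)\Big(\sum_aX_a\Big)^{\mathsf T}-\sum_aX_aX_a^{\mathsf T}$$

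has expected nuclear norm at most $2nq$. For $\binom n2$ independent copies of $h(X_1,X_2)$ and large $n$, the central limit theorem gives the order $nq^{3/2}$. Our proof excludes this effect through (2.14) and (2.19), which rely on the increments being built from indicators of rare events.

By (1.5), an upper bound of order $(m^{-1}\log m)^{\nu/2}$ for $EM^\nu(U_n;m)$ is impossible for every array when $N/(m\log m)\to0$. By Theorem 1.3, this threshold is exact. When $N/(m\log m)$ stays bounded we have determined the least possible order of the moments, but not the best constant.

Finally, it matters that the array extends beyond $[n]$. Assign the points $(j-\xi)/N$, $1\le j\le N$, with $\xi$ uniform on $(0,1)$, to the edges of $[n]$ in random order. This finite array is exchangeable and has uniform marginals, yet $|N(\hat F_n-F)|\le1$.

## References

[1] Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities.* Oxford Univ. Press, Oxford.

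[2] Cattaneo, M. D., Feng, Y., and Underwood, W. G. (2024). Uniform inference for kernel density estimators with dyadic data. *J. Amer. Statist. Assoc.* **119** 2695–2708.

[3] Chatterjee, S. (2005). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

[4] Chernozhukov, V., Chetverikov, D., and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* **41** 2786–2819.

[5] Einmahl, J. H. J., and Ruymgaart, F. H. (1987). The order of magnitude of the moments of the modulus of continuity of multiparameter Poisson and empirical processes. *J. Multivariate Anal.* **21** 263–273.

[6] Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* **3** 100–118.

[7] Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19** 293–325.

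[8] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

[9] Imai, S., and Koike, Y. (2025). Gaussian approximation for high-dimensional U-statistics with size-dependent kernels. arXiv:2504.10866.

[10] Koike, Y. (2023). High-dimensional central limit theorems for homogeneous sums. *J. Theoret. Probab.* **36** 1–45.

[11] Kwapień, S. (1987). Decoupling inequalities for polynomial chaos. *Ann. Probab.* **15** 1062–1071.

[12] Mason, D. M., Shorack, G. R., and Wellner, J. A. (1983). Strong limit theorems for oscillation moduli of the uniform empirical process. *Z. Wahrsch. Verw. Gebiete* **65** 83–97.

[13] Montgomery-Smith, S. J. (1990). The distribution of Rademacher sums. *Proc. Amer. Math. Soc.* **109** 517–522.

[14] Nourdin, I., Peccati, G., and Reinert, G. (2010). Stein's method and stochastic analysis of Rademacher functionals. *Electron. J. Probab.* **15** 1703–1742.

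[15] Nourdin, I., Peccati, G., and Viens, F. G. (2014). Comparison inequalities on Wiener space. *Stochastic Process. Appl.* **124** 1566–1581.

[16] O'Donnell, R. (2014). *Analysis of Boolean Functions.* Cambridge Univ. Press, New York.

[17] Silverman, B. W. (1983). Convergence of a class of empirical distribution functions of dependent random variables. *Ann. Probab.* **11** 745–751.

[18] Talagrand, M. (1992). Sudakov-type minoration for Gaussian chaos processes. *Israel J. Math.* **79** 207–224.
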